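# Learning with Narrow Feedback: A Tradeoff Between Feedback Bandwidth and Plastic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that learn through direct feedback and local plasticity are universal in principle and competitive with gradient descent on some continual learning benchmarks. We determine what their narrow feedback pathway costs. We consider finite-memory learners built from small modules, with arbitrary fixed circuitry, in which at most $b$ bits per example travel backward across any module boundary. Reproducing an online algorithm with $S$ bits of state, on $T$ inputs of $d$ bits, takes

$$\Theta\big(\min\{Sd/b,\ \sqrt{SdT}\}\big)$$

bits of plastic memory in the worst case. This holds when $b$ and the module size are at most small fractions of $S$, $T\ge d/S$, and the overhead lies between a constant and an exponential in $S$. Networks using Oja's rule attain the bound.

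We also give a drifting classification task, with a known starting point, that backpropagation tracks for exponentially long in a linear convolutional network with $O(n\log n)$ bits of weights. For any fixed $\varepsilon>0$ and $c$, at a suitable constant depth, every learner with bandwidth and module size $n^{1-\varepsilon}$ and memory $n^c$ falls to chance. The lower bounds use no complexity assumptions and hold for every outcome of meta-learning.

## 1 Introduction

Backpropagation sends a separate teaching signal to every neuron, computed from the current downstream weights. Many biologically motivated alternatives broadcast a few numbers and leave the rest to local plasticity. Poor performance by one such method says little about the others, since better features, feedback weights or plasticity rules might close the gap.

Lindsey and Litwin-Kumar [1] addressed this difficulty by meta-learning the circuit. Their networks with feedback and local plasticity (FLP) matched a gradient-based meta-learner on online tasks and surpassed it on continual ones. They also proved a universality theorem, using a network exponentially large in the input dimension. Their work suggests a question that does not depend on any particular design: if the entire circuit is chosen optimally, what is lost by having a narrow feedback pathway?

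We answer this question in terms of plastic memory, for finite-precision learners made of small modules. Feedback and memory can be exchanged at a rate that we identify up to constants over a wide range of parameters. On a specific continual learning task, the exchange is very unfavorable. The reason is that each time the environment renews itself, a further group of early modules loses track of it. Eventually no informed module remains.

## 2 Related Work

One line of research removes weight symmetry from backpropagation [2, 3]. Direct feedback alignment [4] also removes the layer-by-layer backward pass. Baldi and Sadowski [5] proposed treating feedback as a communication channel and compared the gradient information conveyed by several algorithms. Hanut and Kadmon [6] found that learned feedback of roughly the task's dimension can match backpropagation, in linear theory and in vision experiments. These studies analyze particular algorithms. Our lower bounds cover every learner with the given resources.

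The universality theorem of [1] adapts that of Finn and Levine [7]. Abbe and Sandon [8] showed that stochastic gradient descent (SGD) on a designed network can emulate efficient learning algorithms. Proposition 2 is a simple instance of their idea.

Feedforward compositions of stateful modules are the cascades of Krohn and Rhodes [9]. Zubić et al. [10] show that multilayer state-space models are weaker than streaming algorithms on composition tasks, and become equivalent to them when allowed to insert self-generated tokens between inputs. Our tradeoff quantifies the effect of a return channel of limited rate, with no inserted steps.

The lower bounds borrow several ideas. Arguments that advance one link at a time are familiar from pointer chasing [11], and Langberg et al. [12] use min-entropy in such an argument for matrix–vector chains. Truncating likelihood ratios along a computation path follows the memory lower bounds of Raz [13] and Garg, Raz and Tal [14]. Our continual task is a drifting version of the spiked tensor model [15]. For static spikes, Dudeja and Hsu [16] proved memory lower bounds and Ben Arous et al. [17] analyzed online SGD. A bound on memory alone cannot give our separation, because the learners that fail may have far more memory than the one that succeeds.

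## 3 Contributions

First, we give an efficient form of FLP universality for Boolean inputs. The emulation is exact, covers order-dependent algorithms, and lasts for an unlimited lifetime if one bit can be fed back per example. Second, we prove that its memory cost is optimal up to a constant, in the range of Theorem 2, among all learners with small modules and the same bandwidth. Third, we separate such learners from ordinary backpropagation on a drifting task, even when their bandwidth is $n^{1-\varepsilon}$ and backpropagation's is $O(n\log n)$. To our knowledge, the tight tradeoff and the separation at positive bandwidth are new.

## 4 Method

At step $t$, a learner receives $x_t$, predicts $\hat y_t\in\{\pm1\}$, observes $y_t\in\{\pm1\}$, and updates its state.

An **FLP network** [1] is a layered ReLU network. After the forward pass, the activity $r$ of a neuron in layer $i$ becomes
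$$r'=(1-\beta_i)\,r+\beta_i\,\mathrm{ReLU}(e),$$
where $e$ is a fixed, neuron-specific affine function of the label and the network's outputs. This includes both the target feedback and the error feedback of [1]. Each weight then follows Oja's rule [18],
$$w\leftarrow w+\kappa\,(a r'-r'^2w).$$
Here $a$ is the forward presynaptic activity and $\kappa$ is a synapse-specific coefficient. Synapses with $\kappa\ne0$ are *plastic*. We allow auxiliary output units that are used only for feedback.

### 4.1 Learners with limited feedback

The lower bounds hold in a broader model. An **$(M,m,b)$-learner** has a state $W_t=(W_t^1,\dots,W_t^L)$ of at most $M$ bits, divided into ordered modules of at most $m$ bits each. It starts in a fixed state and predicts $\hat y_t=H_t(W_{t-1},x_t)$. For every $\ell$, the prefix $W^{\le\ell}=(W^1,\dots,W^\ell)$ evolves as
$$W_t^{\le\ell}=F_{\ell,t}\big(W_{t-1}^{\le\ell},x_t,y_t,\phi_{\ell,t}\big),\qquad \phi_{\ell,t}=\Phi_{\ell,t}(W_{t-1},x_t,y_t)\in\{0,1\}^b. \tag{1}$$

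We call $b$ the *bandwidth*. All maps are arbitrary measurable functions. Every module sees the example and all earlier modules for free, and the backward messages may depend on the whole state. Randomized learners are covered by conditioning on their random seed.

**Proposition 1.** Consider an FLP network with $P$ unshared plastic weights and $o$ outputs, whose plastic weights and activities are represented with $h$ bits each. It is a $(Ph,\ h,\ (o+1)h)$-learner, whatever its depth, width and fixed parameters.

**Proof.** Make each plastic weight a module, and order the weights by layer and then by postsynaptic neuron. A cut splits the incoming weights of at most one neuron. Send that neuron's activity and the network's outputs across the cut. Everything else needed to update the prefix is determined by the prefix and the example. ∎

The same argument applies to direct feedback alignment in ReLU networks, and to any rule that uses a weight, its two adjacent activities and a few broadcast numbers.

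### 4.2 Universality and its cost

An **$S$-bit algorithm** on $\{0,1\}^d$ has a fixed initial state $s_0\in\{0,1\}^S$. It predicts $\mathrm{Pred}(s_{t-1},x_t)$ and updates $s_t=\mathrm{Upd}(s_{t-1},x_t,y_t)$. For a lifetime $T$, define the overhead
$$R=\min\{d/b,\ \sqrt{dT/S}\},\qquad\text{with } d/0=\infty .$$

**Theorem 1.** Let $0\le b\le\min\{S,d\}$ and $T\ge d/S$. For every $S$-bit algorithm, some FLP network reproduces its first $T$ predictions exactly on every sequence. The network has at most $b$ auxiliary binary outputs and $O(SR)$ plastic synapses, each taking two values. It is an $(O(SR),1,b)$-learner. If $b\ge1$, then $O(Sd/b)$ plastic synapses suffice for an unlimited lifetime.

**Theorem 2.** Let $S\ge300$, $m\le S/30$, $0\le b\le S/60$, $T\ge d/S$ and $400\le R\le2^{S/30}$. There is an explicit $S$-bit algorithm with the following property. On independent uniform examples, every $(M,m,b)$-learner with $M\le SR/2000$ agrees with its prediction at step $T$ with probability at most $\tfrac12+2^{-S/30}$.

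A gradient-based learner with the same freedom to choose its fixed circuitry pays only a constant factor.

**Proposition 2.** Every $S$-bit algorithm is reproduced exactly, for an unlimited lifetime, by projected SGD on a ReLU network with $2S+1$ trainable weights that remain in $\{\pm1\}$.

**Proofs.** See Appendix A for Theorem 1 and Proposition 2, and Appendix B for Theorem 2.

## 5 A Continual Learning Task

The algorithm in Theorem 2 is designed to be hard to emulate. We next describe a classification task on which learners are judged only by their accuracy.

**Data.** A teacher is a tuple $\theta=(u_1,\dots,u_p)$ of unit vectors in $\mathbb R^n$. Write $\theta^\otimes=u_1\otimes\cdots\otimes u_p$, and let $U$ be the uniform distribution on teachers. Labels are independent and uniform, and
$$x_t=y_t\,(\lambda\,\theta_t^\otimes+G_t),$$
where the $G_t$ are independent standard Gaussian vectors in $\mathbb R^{n^p}$.

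**Drift.** A starting teacher $v_0$ is fixed and known to all learners. Waypoints $v_1,v_2,\dots$ are drawn independently from $U$. Epoch $j\ge0$ consists of steps $jk+1,\dots,(j+1)k$. It starts with $\theta_{jk+1}=v_j$, and each factor moves at constant speed along a shortest arc, reaching its value in $v_{j+1}$ after $k$ steps.

**Gradient-based baseline.** The network is
$$f_w(x)=\langle x,w_1\otimes\cdots\otimes w_p\rangle,$$
with prediction $\mathrm{sign}\,f_w(x)$. This is a linear convolutional network of depth $p$, with one filter of size and stride $n$ in each layer. It starts at $w=v_0$ and runs spherical SGD on the loss $-yf_w(x)$:
$$w_i\leftarrow \mathrm{normalize}\big(w_i+\eta\,(I-w_iw_i^\top)\,y\nabla_{w_i}f_w(x)\big).$$
Each filter is then rounded to a fixed $1/(2k)$-net of the sphere. Such a net needs at most $(4k+1)^n$ points, so the state has $O(pn\log k)$ bits.

**Parameters.** Choose $n,p,\alpha$ so that
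$$2^{10}n^{-1/2}\le\alpha\le10^{-5},\qquad \Gamma:=\alpha^{-p/8}\ge pn. \tag{2}$$
Set $\lambda^2=\alpha pn$, $\;k=\lceil2^{18}\sqrt p/\alpha\rceil$ and $\eta=\lambda/(1024\,pn)$.

## 6 Performance Results

### 6.1 Oja's rule makes optimal use of narrow feedback in the worst case

Table 1 collects the results of Section 4.2. For long lifetimes, the product of memory and bandwidth must be of order $Sd$. For short lifetimes, feedback improves on labels alone by at most a constant factor. In both regimes, no rule with small modules beats Oja's rule by more than a constant.

**Table 1.** Worst-case plastic memory for emulating an $S$-bit algorithm, in the range of Theorem 2.

| Learner | Memory |
|---|---|
| Projected SGD with designed fixed circuitry | at most $2S+1$ |
| Bandwidth $b\ge1$, lifetime $T\ge Sd/b^2$ | $\Theta(Sd/b)$ |
| Bandwidth $b\ge0$, lifetime $T\le Sd/b^2$ | $\Theta(\sqrt{SdT})$ |

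### 6.2 Backpropagation tracks a teacher that narrow feedback loses

**Theorem 3.** For the task of Section 5, under conditions (2):

(a) At every step $t\le e^{pn/2}$, the baseline errs with probability at most $2/\Gamma$.

(b) Every $(M,m,b)$-learner with
$$M\le\Gamma,\qquad m\le\alpha pn,\qquad b\le2^{-19}\alpha^2\sqrt p\,n$$
errs with probability at least $\tfrac12-\Gamma^{-1/2}$ at every step $t>M+pn$.

**Proof.** See Appendix C.

**Corollary.** Fix $\varepsilon\in(0,1)$ and $c\ge2$, and take $p=\lceil24c/\varepsilon\rceil$ and $\alpha=n^{-\varepsilon/3}$. As $n\to\infty$, backpropagation with $O(n\log n)$ bits of state has error $o(1)$ for $e^{\Omega(n)}$ steps. Every $(n^c,n^{1-\varepsilon},n^{1-\varepsilon})$-learner has error at least $\tfrac12-o(1)$ at all steps after $2n^c$.

**Proof.** Here $\Gamma\ge n^c$, and all conditions of Theorem 3 hold for large $n$. ∎

By Proposition 1, this includes FLP networks with unshared plastic weights, at most $n^c$ plastic bits, and polylogarithmic precision and output dimension. The bandwidth exponent cannot be raised above 1, since the baseline could send its entire state backward in $O(n\log n)$ bits.

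### 6.3 The gap can be exponential in depth

Take $\alpha=10^{-5}$, fix a sufficiently large $n$, and let $p$ grow. The baseline uses $O(p\log p)$ bits, while $\Gamma\ge4^p$. Hence even $4^p$ bits do not suffice at bandwidth $c'\sqrt p$ and module size $c'p$, for a constant $c'>0$. The input dimension is also exponential in $p$ in this regime.

## 7 Analysis

### 7.1 Partial knowledge does not survive an epoch

Both hard problems have a hidden state that is renewed in each epoch. A learner that knows the old state can extract the new one from the data. A learner that knows only a small fraction of the old state cannot tell which part of the data matters, and has too little memory to keep it all. It ends the epoch with an even smaller bound on its knowledge. Appendix B calls this property *opacity*.

### 7.2 Ignorance spreads forward through the network

By (1), a prefix of the modules is a bounded-memory learner that receives a few bits of advice. The empty prefix knows nothing. Adding a small group of modules to an ignorant prefix gives it only partial knowledge. One epoch later, the larger prefix is ignorant as well, provided the feedback received during that epoch was small.

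Later modules may know the hidden state perfectly throughout this process. They cannot return enough of that knowledge to the earlier modules, and their own turn eventually comes. Until memory is large enough to defeat opacity, adding layers only postpones the failure.

## 8 Discussion

Within this model, meta-learning cannot in general compensate for narrow feedback without a large increase in plastic memory. This is consistent with the experiments of [1], which test retention of fixed subtasks over short lifetimes. Theorem 3 concerns sustained adaptation.

### 8.1 Extensions within the framework

The baseline in Theorem 3 is linear in its input, shares weights, and starts at the correct teacher. Its inputs also carry much more information about the drift than its labels alone could. We do not prove a separation for stationary data or for fully connected networks trained from random initialization.

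### 8.2 Scaling

The constants are large and unoptimized, so the results should be read asymptotically. The inputs in Theorem 3 are much larger than the baseline's state. For Boolean inputs, Theorem 1 shows that large gaps require large inputs, since the overhead is $O(d/b)$ for $1\le b\le\min\{S,d\}$.

### 8.3 Biological realism

The lower bounds concern bandwidth and do not require weight symmetry in a successful learner. Wide feedback pathways [2, 3] and large recurrent modules fall outside their hypotheses, as do signals of unlimited precision. The networks of Theorem 1 have precisely tuned fixed weights and are not proposed as circuit models.

## 9 Broader Impact

These results are theoretical. They may help identify workloads for which learning hardware with only a broadcast error signal is unsuitable.

## A Appendix: Universality Proofs

### A.1 Memory cells from Oja's rule

Fixed ReLU layers can evaluate Boolean circuits and copy nonnegative signals forward. We add two kinds of neuron, each with one plastic synapse.

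A **memory cell** lies in a layer with $\beta=0$ and has $\kappa=5/6$. Its activity is $r=\mathrm{ReLU}(wa+h)$, where earlier fixed circuitry supplies $a$ and $h$. The weights $-7/5$ and $3/5$ encode the bits 0 and 1. Substitution into Oja's rule gives three commands.

| Command | $(a,h)$ | $(r,\Delta w)$ at $w=-7/5$ | $(r,\Delta w)$ at $w=3/5$ |
|---|---|---|---|
| hold | $(1,\ 16/15)$ | $(0,\ 0)$ | $(5/3,\ 0)$ |
| flip | $(1,\ 12/5)$ | $(1,\ 2)$ | $(3,\ -2)$ |
| clear | $(\sqrt6,\ 7\sqrt6/5)$ | $(0,\ 0)$ | $(2\sqrt6,\ -2)$ |

Under every command, bit 0 gives $r\le1$ and bit 1 gives $r\ge5/3$. Later layers can therefore always read the bit held before the update. All cells start at 0.

A **receiver** lies in an initial layer with $\beta=1$ and has $\kappa=2$, $a=1$ and initial weight 0. Feedback sets $r'$ to a bit, either $(1+y)/2$ or an auxiliary output. The update $w\leftarrow w+2r'(1-w)$ exchanges 0 and 2 exactly when that bit is 1. The receiver's forward activity thus reports the parity of all bits received so far.

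These neurons give three components.

- **Counter.** In a chain of memory cells, flip each cell when all its predecessors hold 1.
- **Delay.** Use two cells, numbered 0 and 1. At step $t$, flip cell $t\bmod2$ if the input bit is 1, and read and clear the other. The bit read is the input of step $t-1$.
- **Previous feedback.** The XOR of a receiver's bit with its delayed copy is the bit received at the previous step.

Chains of delays make the last $k$ examples available to later layers using $O(kd)$ synapses. The last $k$ auxiliary output words take $O(kb)$ more. Delaying a constant 1 identifies the entries that are not yet valid.

### A.2 Proof of Theorem 1

Both constructions use checkpointing and recomputation.

**With feedback.** Let $b\ge1$, and let $k$ be the power of two in $[S/b,2S/b)$. Store $t\bmod k$, the last $2k$ examples and the last $2k$ auxiliary words. This takes $O(k(d+b))=O(Sd/b)$ synapses.

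During steps $jk+1,\dots,(j+1)k$, the network emits $s_{jk}$ on its auxiliary outputs, $b$ bits at a time. For $j=0$, this state is hard-wired, and predictions are computed from it and the stored examples. For $j\ge1$, the stored words contain $s_{(j-1)k}$, and every example since then is stored. A fixed circuit replays these examples to obtain both $s_{jk}$ and $s_{t-1}$. By induction, the emitted bits and the predictions are correct forever.

**With labels alone.** Let $k=\lceil\sqrt{ST/d}\rceil$. Store $t$ and the last $k$ examples, and add $\lfloor T/k\rfloor$ registers of $S$ memory cells in successive layers. Treat the hard-wired $s_0$ as register 0.

At step $jk+1$, compute $s_{jk}$ from register $j-1$ and the stored examples, and flip it into the empty register $j$. At steps $jk+2,\dots,(j+1)k+1$, compute the prediction by replaying from register $j$. Step 1 uses $s_0$ directly. The number of synapses is $O(kd+ST/k+\log T)=O(\sqrt{SdT})$.

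Use the smaller construction. In either one, each command depends only on the input and earlier cells, and the receivers need only the label and the auxiliary bits. Thus (1) holds with $m=1$. ∎

The fixed circuitry has size polynomial in $S$, $d$, the circuit sizes of Upd and Pred, and, for the second construction, $T$.

### A.3 Proof of Proposition 2

Write states as $\pm1$ vectors. A vertex $\bar w=(\sigma,w^+,w^-)\in\{\pm1\}^{1+2S}$ encodes the state $s=\sigma w^\sigma$. Put
$$c(x,\bar w)=\big(1,\ \mathrm{Upd}(s,x,+1),\ \mathrm{Upd}(s,x,-1)\big).$$
Let clip be the projection onto $[-1,1]^{2S+1}$. Near a vertex, $\bar w=\mathrm{clip}(2w)$ is constant, and fixed ReLU circuitry can compute
$$f_w(x)=\mathrm{Pred}(s,x)+\sum_i\big(|w_i-\bar w_i+c_i(x,\bar w)|-1\big).$$
At the vertex, this function has value $\mathrm{Pred}(s,x)$ and gradient $c$. A projected step of size 2 on the loss $-yf_w(x)$ gives $\mathrm{clip}(w+2yc)=yc$. This vertex encodes $\mathrm{Upd}(s,x,y)$. ∎

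## B Appendix: Lower Bound Proofs

### B.1 The spread of ignorance

Consider a task with hidden states $v_0,v_1,\dots$, where $v_j$ has law $U$ for all $j\ge1$. Epoch $j$ consists of $k$ examples. Given $v_j$, these examples and $v_{j+1}$ are drawn from a fixed kernel, independently of the past. Within one epoch, write $v$ and $v'$ for the old and new hidden states.

A *program* reads one epoch in order. It has a fixed initial state, at most $2^M$ states, and arbitrary time-dependent updates.

**Definition.** The task is **$(M,g)$-opaque** if every program, with final state $W'$, admits a distribution $Q'$ and an event $\mathcal B$, determined by $v$, $v'$ and the epoch's examples, such that:

- **(O1)** $\Pr[\mathcal B]\le2^{-7g}$ when $v\sim U$.
- **(O2)** $\Pr[\mathcal B^c,\ W'=w',\ v'\in A\mid v]\le2^gQ'(w')U(A)$ for all $v,w',A$.

**Definition.** At the start of epoch $j$, a finite-valued variable $W$ is **$(a,\epsilon)$-ignorant** if there are a distribution $Q$ and an event $\mathcal E$, determined by the past and $v_j$, such that $\Pr[\mathcal E]\ge1-\epsilon$ and
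$$\Pr[\mathcal E,\ W=w,\ v_j\in A]\le2^aQ(w)U(A)\quad\text{for all }w,A. \tag{3}$$

This is a form of smooth max-information. Appending $h$ arbitrary bits to $W$ raises $a$ by at most $h$, as one sees by extending $Q$ with uniform bits.

**Lemma 1.** Suppose the task is $(M,g)$-opaque, $m\le g$, $bk\le g$, and $J:=\lceil M/g\rceil\le2^g$. Then for every $(M,m,b)$-learner and every $j>J$, the state $W_{jk}$ is $(2g,2^{-g})$-ignorant.

**Proof.** We first show that a prefix $W$ that is $(4g,\epsilon)$-ignorant becomes $(2g,\epsilon+2^{-2g})$-ignorant one epoch later.

Fix a value $w$ of the prefix and a sequence $\phi\in\{0,1\}^{bk}$ of messages. Substituting them into (1) defines a program. Let $\mathcal B_{w,\phi}$ and $Q_{w,\phi}$ be its event and distribution, and put
$$\mathcal E'=\mathcal E\setminus\bigcup_\phi\mathcal B_{W,\phi}.$$
By (3) and (O1),
$$\Pr[\mathcal E\setminus\mathcal E']\le\sum_{w,\phi}2^{4g}Q(w)\,2^{-7g}\le2^{-2g}.$$
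The true final prefix $W'$ is the output of program $(W,\phi)$ for some $\phi$, however the messages were generated. Therefore (O2) gives
$$\Pr[\mathcal E',\ W'=w',\ v'\in A]\le2^g\,U(A)\sum_{w,\phi}\Pr[W=w]\,Q_{w,\phi}(w').$$
The sum has total mass $2^{bk}\le2^g$ over $w'$, which proves the claim.

Now group consecutive modules greedily, closing a group once it has at least $g$ bits. There are $J'\le J$ groups, each with at most $2g$ bits. At the start of epoch $j-J'\ge1$, the empty prefix is $(0,0)$-ignorant. Repeatedly append one group, which raises $a$ from at most $2g$ to at most $4g$, and apply the claim for one epoch. After $J'$ epochs, the prefix is the whole state, and the accumulated error is at most $J2^{-2g}\le2^{-g}$. ∎

### B.2 Proof of Theorem 2

Set
$$g=\lfloor S/25\rfloor,\qquad N=10g,\qquad D=\lfloor R/20\rfloor,\qquad k=\lceil DN/d\rceil .$$
The hypotheses give $g\ge\max\{12,S/30\}$ and $\max\{20,R/21\}\le D\le2^g$. Hence $m\le g$ and $M\le Dg/2$. Using $Db\le d/20$, $R^2\le dT/S$ and $R\le T$, we also have
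$$bk\le N/20+b\le g,\qquad Dk\le D^2N/d+D\le T/1000+T/20<T .$$

**The algorithm.** Identify $\{0,1\}^N$ linearly with the field of $q=2^N$ elements. The first $DN$ input bits of epoch $j$ list the coefficients, highest first, of a polynomial $\pi_j$ of degree less than $D$. Starting from $v_0=0$, the algorithm computes
$$v_{j+1}=\pi_j(v_j),\qquad j=0,\dots,D-2 .$$
Let $\xi$ be the first $N$ input bits of epoch $D-1$. The algorithm computes $(-1)^{\langle\xi,v_{D-1}\rangle}$ and predicts this value from then on. It ignores the labels.

Horner's rule needs only $v_j$ and one accumulator, into which coefficient bits are added as they arrive. A counter up to $Dk\le2^{2g}N$ takes at most $4g$ bits, and the answer takes one. The total is at most $25g\le S$.

On uniform examples, each $v_j$ with $j\ge1$ is uniform. By interpolation, the values of $\pi_j$ at any $D$ distinct points are independent and uniform.

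**Opacity.** Fix a program that reads an epoch with polynomial $\pi$, and let $Q'$ be the law of its final state $W'$. Define
$$\mathcal L_w=\big\{(v,v'):\ \Pr[W'=w,\ \pi(v)=v']>2^gQ'(w)/q\big\},\qquad\rho_w=|\mathcal L_w|/q^2 .$$
With $\mathcal B=\{(v,v')\in\mathcal L_{W'}\}$, condition (O2) holds by construction.

Let $\zeta=\Pr[\mathcal B]$ for uniform $v$. Summing the defining inequality gives $\zeta\ge2^g\,\mathbb E\rho_{W'}$. Also $\zeta=\mathbb EX_{W'}$, where $X_w$ is the fraction of points $v$ with $(v,\pi(v))\in\mathcal L_w$.

For $i<D$, expand $X_w^{i+1}$ as an average over $i+1$ points. The last point either repeats one of the first $i$ or has an independent value under $\pi$. Hence $\mathbb EX_w^{i+1}\le(\rho_w+D/q)\,\mathbb EX_w^i$, and so
$$\mathbb EX_w^D\le(\rho_w+D/q)^D .$$
By Markov's inequality and a union bound, $X_w\le2^{g-1}(\rho_w+D/q)$ for all $w$ simultaneously, except with probability $2^{M-(g-1)D}$. Therefore
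$$\zeta\le\zeta/2+2^{g-1}D/q+2^{M-(g-1)D}.$$
This gives $\zeta\le2^{-8g}+2^{21-10g}\le2^{-7g}$, which is (O1).

**The prediction.** Since $\lceil M/g\rceil<D-1$, Lemma 1 applies to $W=W_{(D-1)k}$. Thus
$$\mu_w(v):=\Pr[\mathcal E,\ W=w,\ v_{D-1}=v]\le2^{2g-N}Q(w).$$
Condition on all subsequent data except $\xi$. The learner's prediction at step $T$ is then a function of $(W,\xi)$. By Cauchy–Schwarz and Parseval's identity, its correlation with the correct answer is at most
$$2^{-g}+\sum_w\mathbb E_\xi\Big|\sum_v\mu_w(v)(-1)^{\langle\xi,v\rangle}\Big|\le2^{-g}+\sum_w\|\mu_w\|_2\le2^{-g}+2^{-3g}.$$
The probability of agreement is therefore at most $\tfrac12+2^{-g}$. ∎

## C Appendix: Proofs for the Continual Learning Task

Put $g=\lambda^2=\alpha pn$. Conditions (2) imply
$$g/k\ge2^{-19}\alpha^2\sqrt p\,n\ge2,\qquad g\le10^{-5}\,\Gamma,\qquad 2^{-g}\le\Gamma^{-8}. \tag{4}$$
The last inequality follows from $\log_2(1/\alpha)\le1/\alpha\le\alpha n$.

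### C.1 Proof of Theorem 3(a)

Condition on the teacher's path. Let $\Delta_t=w-\theta_t\in\mathbb R^{pn}$, where $w$ is the state used for prediction at step $t$. Then $\Delta_1=0$. Write $\omega=\eta\lambda/8=2^{-13}\alpha$ and $\rho_i=\langle w_i,u_i\rangle$.

Suppose $\|\Delta_t\|\le1$. Then $\sum_i(1-\rho_i)\le\tfrac12$, so every subproduct of the $\rho_i$ is at least $\tfrac12$. Before normalization, filter $i$ becomes
$$w_i+c_i(u_i-\rho_iw_i)+\eta\xi_i,\qquad c_i=\eta\lambda\prod_{j\ne i}\rho_j\in[4\omega,8\omega].$$
The $\xi_i$ are independent standard Gaussians on the spaces $w_i^\perp$. Indeed, their coordinates are inner products of $G_t$ with an orthonormal family of tensors.

Let $a_i=w_i-u_i+c_i(u_i-\rho_iw_i)$. Since $1-\rho_i^2\ge\tfrac34\|w_i-u_i\|^2$,
$$\|a_i\|^2=\|w_i-u_i\|^2-(2c_i-c_i^2)(1-\rho_i^2)\le(1-3\omega)\|w_i-u_i\|^2 .$$

The step is tangent to the sphere, so normalization is projection onto the unit ball and cannot increase the distance to $u_i$. Rounding and drift add at most $4\sqrt p/k\le\omega/8$ to the total distance. Consequently
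$$\|\Delta_{t+1}\|^2\le(1+\omega)\|a+\eta\xi\|^2+\omega/32 .$$

For $s=(1+\omega)pn$ we have $2s\eta^2\le\omega/32$, and the Gaussian integral gives
$$\mathbb E\,e^{s\|a+\eta\xi\|^2}\le(1-\omega/32)^{-pn/2}\exp\!\Big(\frac{s\|a\|^2}{1-\omega/32}\Big).$$
Set $V_t=e^{pn\|\Delta_t\|^2}$. On the event $\|\Delta_t\|\le1$, these bounds yield
$$\mathbb E[V_{t+1}\mid\text{past}]\le V_t^{1-\omega}e^{\omega pn/16}\le(1-\omega)V_t+\omega e^{pn/16}.$$

Let $\tau$ be the first step with $\|\Delta_\tau\|>1$. By induction, $\mathbb E[V_t\mathbf 1_{\tau\ge t}]\le e^{pn/16}$, so $\Pr[\tau=t]\le e^{-15pn/16}$. On $\{\tau>t\}$, the margin $y_tf_w(x_t)$ is conditionally Gaussian with variance 1 and mean at least $\lambda/2$. For $t\le e^{pn/2}$, the error probability is thus at most $e^{-7pn/16}+e^{-g/8}\le2/\Gamma$. ∎

### C.2 What a bounded summary of one example reveals

Let $P_\theta$ be the law of one example, and let $P_0$ be its law with the signal removed. The vector $Z=yx$ is independent of $y$. It has law $N(\lambda\theta^\otimes,I)$ under $P_\theta$ and $N(0,I)$ under $P_0$. Put $z_\theta=\langle Z,\theta^\otimes\rangle$ and $C_\theta=\{|z_\theta|\le6\lambda\}$. Then
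$$P_\theta(C_\theta^c)\le e^{-12g},\qquad \frac{dP_\theta}{dP_0}=e^{\lambda z_\theta-g/2}\le e^{6g}\ \text{ on }C_\theta. \tag{5}$$

**Lemma 2.** Let $K\ge1$, and let $A$ be a set of examples with $P_0(A)\ge e^{-K}$. Then the set
$$B_A=\Big\{\theta:\ P_\theta(A\cap C_\theta)>e^{\sqrt{K/\Gamma}/100}\,P_0(A)\Big\}$$
satisfies $U(B_A)<e^{-18g}$.

**Proof.** Suppose otherwise, and let $U_A$ be $U$ conditioned on $B_A$. Let $\bar z_\theta$ be $z_\theta$ clipped to $[-6\lambda,6\lambda]$, and define
$$\Psi(Z)=\ln\int e^{\lambda\bar z_\theta-g/2}\,dU_A(\theta).$$

We first bound the Lipschitz constant of $\Psi$. Almost everywhere,
$$\nabla\Psi=\lambda\int\mathbf 1_{|z_\theta|<6\lambda}\;\theta^\otimes\,d\mu(\theta),$$
where $\mu$ is the probability measure proportional to $e^{\lambda\bar z_\theta}dU_A$. For every $Z$, its density with respect to $U$ is at most $e^{12g}e^{18g}=e^{30g}$.

Choose an even integer $q\in[30\alpha n,32\alpha n]$. A coordinate of a uniform unit vector has $q$-th moment
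$$\frac{(q-1)!!}{n(n+2)\cdots(n+q-2)}\le(q/n)^{q/2}.$$
The factors of a teacher are independent under $U$. By Jensen's inequality, for every $\theta$,
$$\int|\langle\theta^\otimes,\theta'^\otimes\rangle|\,d\mu(\theta')\le e^{30g/q}(q/n)^{p/2}\le(32e^2\alpha)^{p/2}\le\alpha^{p/4}=\Gamma^{-2}.$$
Hence $\|\nabla\Psi\|^2\le\lambda^2\Gamma^{-2}$. By (4), $\Psi$ is $\sigma$-Lipschitz with $\sigma=\lambda/\Gamma\le\Gamma^{-1/2}/300$.

Clipping raises the integrand by at most $e^{-6g}$, so $\mathbb E_0\Psi\le\ln(1+e^{-6g})\le\sigma/2$. Gaussian concentration [19, Theorem 5.5] states that a $\sigma$-Lipschitz function of a standard Gaussian vector satisfies
$$\mathbb E\,e^{s\Psi}\le e^{s\mathbb E\Psi+s^2\sigma^2/2}.$$
Taking $s=\sqrt K/\sigma\ge1$ gives
$$\mathbb E_0[e^\Psi\mid A]\le\big(e^K\,\mathbb E_0e^{s\Psi}\big)^{1/s}\le e^{2\sigma\sqrt K}\le e^{\sqrt{K/\Gamma}/100}.$$
But $\int P_\theta(A\cap C_\theta)\,dU_A(\theta)\le\mathbb E_0[e^\Psi\mathbf 1_A]$, which contradicts the definition of $B_A$. ∎

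### C.3 The task is opaque

**Lemma 3.** If $M\le\Gamma$, the task is $(M,g)$-opaque.

**Proof.** Use Lemma 2 with $K=M+16g\le2\Gamma$, so that $e^{\sqrt{K/\Gamma}/100}\le2$. Fix a program with successive states $s_0,\dots,s_k$. Let $\theta_i$ be the teacher at step $i$ of the epoch, and let $A_i$ be the set of examples that move $s_{i-1}$ to $s_i$ at that step. Call step $i$ *good* if:

1. its example lies in $C_{\theta_i}$;
2. $P_0(A_i)\ge e^{-K}$;
3. $\theta_i\notin B_{A_i}$.

Let $Q_i$ be the law of $s_i$ when the examples are drawn independently from $P_0$. Given $v$ and $v'$, the true examples are independent, and each good transition has at most twice its probability under $P_0$. Summing over paths and using $k\le g$,
$$\Pr[\text{steps }1,\dots,i\text{ good},\ s_i=s\mid v,v']\le2^gQ_i(s). \tag{6}$$
Let $\mathcal B$ be the event that some step is not good. Since $v'\sim U$ independently of $v$, inequality (6) with $i=k$ gives (O2).

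For (O1), let $v\sim U$. Then each $\theta_i$ has law $U$, because its factors are independent and rotation invariant. Consider the event that step $i$ is the first that is not good.

- Condition 1 fails with probability at most $e^{-12g}$, by (5).
- Condition 1 holds and condition 2 fails with probability at most $e^{6g}2^Me^{-K}\le e^{-10g}$.
- Only condition 3 fails with probability at most
$$\sum_s2^gQ_{i-1}(s)\sum_Ae^{6g}P_0(A)\,U(B_A)\le2^ge^{-12g}.$$
Here $A$ ranges over the transitions out of $s$ that satisfy condition 2, and we used (5), (6) and Lemma 2.

Thus $\Pr[\mathcal B]\le3ke^{-10g}\le2^{-7g}$. ∎

### C.4 Proof of Theorem 3(b)

The hypotheses and (4) give $m\le g$, $bk\le g$ and $J=\lceil M/g\rceil\le2^g$. They also give $(J+1)k\le M+pn$. A step $t>M+pn$ therefore lies in an epoch $j>J$. By Lemmas 1 and 3, $W_{jk}$ is $(2g,2^{-g})$-ignorant, with some event $\mathcal E$.

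For each value of $W_{jk}$, the whole learner acts on epoch $j$ as a program. Let $\mathcal E'$ be the event that $\mathcal E$ holds and all steps of this program before time $t$ are good. By (3) and (O1),
$$\Pr[\mathcal E']\ge1-2^{-g}-2^{-5g}.$$
By (3) and (6), there is a distribution $\tilde Q$ such that
$$\Pr[\mathcal E',\ W_{t-1}=w,\ \theta_t\in B]\le2^{3g}\tilde Q(w)U(B)\quad\text{for all }w,B. \tag{7}$$

Let $A(w)=\{(x,y):H_t(w,x)=y\}$. Under $P_0$ the label is independent of the input, so $P_0(A(w))=\tfrac12$. Apply Lemma 2 to these sets with $K=1$. By (7), the probability that $\mathcal E'$ holds and $\theta_t\in B_{A(W_{t-1})}$ is at most $2^{3g}e^{-18g}$.

Given $\theta_t$, example $t$ is independent of $\mathcal E'$ and $W_{t-1}$. Using (5) and then (4),
$$\Pr[\hat y_t=y_t]\le\tfrac12e^{\Gamma^{-1/2}/100}+e^{-12g}+2^{3g}e^{-18g}+2^{-g}+2^{-5g}\le\tfrac12+\Gamma^{-1/2}.\qquad∎$$
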